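\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\medskip}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Fr}{\mathrm{Fr}}

\title{Folder Sizes in Models of Budget-Constrained Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao proved their logic of budget-constrained dependency complete by turning a hypergraph into a system of folders and one-time pads that works for every assignment of prices to the edges. If the hypergraph has a cycle, then some of their folders are infinite. This article asks how much entropy a folder in a price-independent system must hold for each bit that stays hidden from an agent who has not bought enough.

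For finite hypergraphs whose edges have at most one tail, it suffices to store one bit for each set of vertices that a walk from the folder can visit. We prove that this number is exactly optimal among systems with additive decryption, which include all linear ones. It is exactly optimal among all systems if every arc on a cycle has an opposite arc. In particular, the original construction is optimal on acyclic graphs. Some such restriction is necessary: on an explicit family of directed graphs, non-additive decryption saves a factor exponential in the number of vertices.
\end{abstract}

\section{Introduction}

A functional dependency says that the values of some attributes determine the values of others. Armstrong~\cite{a74} gave a complete set of axioms for this relation. Naumov and Tao~\cite{nt15,nt17} put prices on attributes and wrote $A\rhd_p B$ if an agent who knows $A$ can learn $B$ by buying attributes of total price at most $p$. They showed that Armstrong's axioms remain complete when the budgets are added up along transitivity:
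$$A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C).$$

Their proof first refutes an unprovable formula in a weighted directed hypergraph and then converts the hypergraph into data. Each vertex becomes a {\em folder}. Each edge becomes an attribute that is for sale, which we call a {\em key}. The key of an edge and the folders at its tails reveal the folders at its heads, and a folder that cannot be reached in this way is not fully revealed. The data does not depend on the weights, so the same folders and keys serve every price list. The construction is expensive, however. A folder holds one bit for each walk that starts at its vertex, while the proof only shows that one of these bits stays hidden.

In this article we ask how much of this expense is necessary. We put a probability distribution on the data and require that every folder that an agent cannot reach retain at least one bit of entropy for her. How large must the folders be?

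Consider first a single edge $a\to b$. Let $X$, $Y$, and $P$ be independent random bits. Folder $b$ holds a document $Y$, folder $a$ holds a document $X$ and a pad $P$, and the key is $Y+P$. Folder $a$ cannot be smaller. An agent with the key learns $b$ from $a$, which accounts for one bit, and an agent with both the key and $b$ must still miss another bit of $a$.

Next, add the opposite edge $b\to a$. Now each pad must itself be recoverable from the other folder, so it seems to need a pad of its own. This regress produces the infinite folders in Figure~8 of~\cite{nt15}. It can be stopped by letting the two folders share a pad:
$$
\begin{array}{c|c|c|c}
\mbox{folder $a$} & \mbox{folder $b$} & \mbox{key of $a\to b$} & \mbox{key of $b\to a$}\\ \hline
X,\;P & Y,\;P & Y+P & X+P
\end{array}
$$
Bit $X$ corresponds to the walk that stays at $a$, bit $Y$ to the walk that stays at $b$, and bit $P$ to all the remaining walks, each of which visits the set $\{a,b\}$. This suggests that one should count not walks but their sets of vertices. We call such a set a {\em trace}, and we write $N(u)$ for the number of traces of walks that start at vertex $u$.

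The first three theorems below concern finite hypergraphs in which each edge has at most one tail.
\begin{enumerate}
\item There is a system in which each folder $u$ holds $N(u)$ bits (Theorem~\ref{trace theorem}).
\item If decryption is {\em additive}, that is, it adds a function of the key to a homomorphic image of the folder, then no folder and no key can be smaller than in this system (Theorem~\ref{additive theorem}).
\item If every arc on a cycle has an opposite arc, then the same is true for arbitrary decryption (Theorem~\ref{chain theorem}). This covers acyclic graphs and undirected graphs. On acyclic graphs our system coincides with that of Naumov and Tao, which is therefore optimal folder by folder and key by key.
\end{enumerate}

One might expect that the side conditions in the last two results are only needed for our proofs. They cannot both be dropped. There is a graph with six vertices in which $N(u)=14$, but fewer than $13.92$ bits per hidden bit are enough. The saving comes from two keys that each choose between two decryption rules. Their choices are correlated, and an agent who holds only one of the two keys cannot exploit the correlation. By stacking copies of this graph, we obtain a graph with $5m+1$ vertices on which additive systems need at least $2\cdot 7^m$ bits and general systems need fewer than $3\cdot 6.92^m$ (Theorem~\ref{separation theorem}).

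The closest earlier work is the construction of~\cite{nt15}, whose size is not analysed there. It resembles the recursive secret sharing of Benaloh and Leichter~\cite{bl88} and information-theoretic garbling~\cite{k05}, where labels also grow with depth. Our lower bounds do not apply to those problems in general, because we require every vertex to be protected. The size of models for ordinary functional dependencies has been studied in terms of the number of rows~\cite{bdfs84}. Hierarchical key assignment~\cite{at83,abff09}, including its information-theoretic version~\cite{dfm06}, also derives secrets along a directed graph. There the data used for derivation is public, while here any set of keys can be withheld. To the best of our knowledge, the question of this article has not been considered before.

Several of our tools are borrowed. Lower bounds obtained from the chain rule for entropy go back to Shannon~\cite{s49} and are standard in secret sharing~\cite{cdgv93,c97}. It is known that entropy violates some inequalities that hold for ranks~\cite{hrsv00} and that non-linear network codes can outperform linear ones~\cite{dfz05}. The plan of amplifying a small gap of this kind by a product of instances is due, in network coding, to Blasiak, Kleinberg, and Lubetzky~\cite{bkl11}. Our amplification uses source coding~\cite{ct06} and privacy amplification~\cite{bbcm95}.

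The article proceeds as follows. Section~\ref{models section} defines the systems that we study and relates them to the logic. Section~\ref{examples section} gives examples. Section~\ref{trace section} presents the construction. Sections~\ref{additive section} and~\ref{chain section} prove the two optimality theorems, and Section~\ref{separation section} proves the separation. Section~\ref{conclusion section} lists what remains open.

\section{Schemes and Margins}\label{models section}

All random variables in this article take finitely many values. We write $H$ for Shannon entropy in bits and $I$ for mutual information. Sums of bits are taken modulo two.

\begin{definition}
A hypergraph $G$ consists of a finite non-empty set $V$ of vertices, a finite set $E$ of edges disjoint from $V$, and, for each edge $e$, a set of tails $in(e)\subseteq V$ and a set of heads $out(e)\subseteq V$. For $A\subseteq V$ and $F\subseteq E$, the closure $A^*_F$ is the least set that includes $A$ and includes $out(e)$ whenever $e\in F$ and it includes $in(e)$.
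\end{definition}

\begin{definition}
A scheme for $G$ is a family of jointly distributed random variables, a folder $x_v$ for each $v\in V$ and a key $k_e$ for each $e\in E$, such that $x_{out(e)}$ is a function of $x_{in(e)}$ and $k_e$ for each edge $e$.
\end{definition}
Here $x_A$ is the tuple of folders $x_v$ with $v\in A$. Similarly, $k_F$ is the tuple of keys $k_e$ with $e\in F$.

The next definition describes the best-informed agent who is not entitled to any folder in a set $T$.

\begin{definition}\label{margin def}
An edge $e$ enters a set $T\subseteq V$ if $in(e)\cap T=\varnothing$ and $out(e)\cap T\neq\varnothing$. The view $Z_T$ consists of $x_{V\setminus T}$ and the keys of all edges that do not enter $T$. The margin of a scheme is
$$\gamma=\min\{H(x_t\mid Z_T)\;:\; t\in T\subseteq V\}.$$
\end{definition}

\begin{lemma}\label{margin lemma}
The margin is the minimum of $H(x_t\mid x_A,k_F)$ over all $A\subseteq V$, $F\subseteq E$, and $t\in V\setminus A^*_F$.
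\end{lemma}
\begin{proof}
Given $A$ and $F$, let $T=V\setminus A^*_F$. Set $T$ is disjoint from $A$ and no edge of $F$ enters it. Thus, $(x_A,k_F)$ is a part of $Z_T$, and $H(x_t\mid x_A,k_F)\ge\gamma$ for $t\in T$. Conversely, given $T$, let $A=V\setminus T$ and let $F$ be the set of edges that do not enter $T$. Then $A^*_F=A$ and $(x_A,k_F)=Z_T$.
\end{proof}

We now recall the two semantics of~\cite{nt15}. Let $w$ assign a non-negative price to each edge, let $w(F)$ be the total price of $F$, and let $A,B\subseteq V$. The weighted hypergraph satisfies $A\rhd_pB$ if $B\subseteq A^*_F$ for some $F$ with $w(F)\le p$. Any family of random variables $x_v,k_e$ defines an informational model. Its attributes are $V\cup E$, its legitimate vectors are those of positive probability, edges are priced by $w$, and vertices have infinite price. This model satisfies $A\rhd_pB$ if $x_B$ is a function of $(x_A,k_F)$ for some $F$ with $w(F)\le p$.

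\begin{proposition}\label{logic prop}
A family of random variables $x_v,k_e$ is a scheme of positive margin if and only if, for every $w$, its informational model satisfies the same formulas $A\rhd_pB$ as the weighted hypergraph.
\end{proposition}
\begin{proof}
We show that both statements are equivalent to the following one:
\begin{equation}\label{faithful}
\mbox{for all $A,F,t$:}\qquad H(x_t\mid x_A,k_F)=0\;\mbox{ if and only if }\;t\in A^*_F.
\end{equation}
The ``if'' part of~(\ref{faithful}) is equivalent to the family being a scheme, by the definition of the closure. The ``only if'' part says that the margin is positive, by Lemma~\ref{margin lemma}. Next, (\ref{faithful}) makes the two semantics agree for every $w$. For the converse, price the edges in $F$ at $0$ and all other edges at $1$, and consider the formula $A\rhd_0 t$.
\end{proof}

Entropies can be made arbitrarily small by making all values but one improbable, so we measure a folder relative to the margin.

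\begin{definition}
For a vertex $u$, let $\sigma_G(u)$ be the infimum of $H(x_u)/\gamma$ over all schemes for $G$ with margin $\gamma>0$.
\end{definition}

\begin{definition}
A hypergraph is unary if each edge has at most one tail. In a unary hypergraph:
\begin{enumerate}
\item there is an arc $v\to v'$ if $in(e)=\{v\}$ and $v'\in out(e)$ for some edge $e$,
\item a walk is a sequence $v_0\to v_1\to\dots\to v_r$ with $r\ge 0$, and its trace is the set $\{v_0,\dots,v_r\}$,
\item $\Tr(U)$ is the set of traces of walks that start in the set $U$,
\item $N(U\mid O)$ is the number of members of $\Tr(U)$ that are disjoint from the set $O$, and $N(U)=N(U\mid\varnothing)$.
\end{enumerate}
A graph is a unary hypergraph in which each edge has one tail and one head, these are distinct, and no two edges give the same arc.
\end{definition}
We omit the braces around one-element sets. In a graph, $k_{vv'}$ is the key of the edge $v\to v'$.

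For $J\subseteq V$, let $k^J$ be the tuple of keys of the edges that have a tail in $J$. The following two facts are immediate from the definitions.

\begin{lemma}\label{walk lemma}
In any scheme for a unary hypergraph,
\begin{enumerate}
\item $k^J$ is a part of $Z_T$ whenever $J\subseteq T$,
\item if $v_0\to\dots\to v_r$ is a walk and $v_0,\dots,v_{r-1}\in J$, then $x_{v_r}$ is a function of $x_{v_0}$ and $k^J$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{additive def}
A scheme for a unary hypergraph is additive if each folder $x_v$ takes values in an abelian group $D_v$ and, for each edge $e$ with tail $v$ and each head $v'$ of $e$, there is a homomorphism $L:D_v\to D_{v'}$ such that $x_{v'}-L(x_v)$ is a function of $k_e$.
\end{definition}
This definition does not restrict the probability distribution.

\section{Examples of Schemes}\label{examples section}

The {\em product} of several schemes for $G$ is obtained by sampling them independently and joining the corresponding folders and keys. The quantities $H(x_v)$ and $H(x_t\mid Z_T)$ add up in a product. Thus, different sets $T$ can be protected by different schemes.

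Our first example protects a single set. It is the usual building block of Armstrong relations and of the secret sharing scheme of~\cite{isn87}.

\begin{proposition}[Document]\label{document prop}
For each hypergraph, each $T\subseteq V$, and each real $c\ge 0$, there is a scheme in which the folders outside $T$ are constant and $H(x_t)=H(x_t\mid Z_T)=c$ for each $t\in T$.
\end{proposition}
\begin{proof}
Take a random variable $d$ of entropy $c$. Put $d$ into each folder in $T$ and into the key of each edge that enters $T$, and let everything else be constant. An edge with a head in $T$ either has a tail in $T$ or enters $T$, so this is a scheme. The view $Z_T$ is constant.
\end{proof}

We call this scheme a {\em document of size $c$ for $T$}. The product of documents of size one for all non-empty sets $T$ gives the following bound.

\begin{corollary}\label{trivial bound}
$\sigma_G(u)\le 2^{n-1}$ for each vertex $u$ of each hypergraph $G$ with $n$ vertices.
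\end{corollary}

Call a scheme {\em linear} if all its folders and keys are linear functions of a uniformly random vector over a finite field.

\begin{proposition}
Each linear scheme for a unary hypergraph is additive.
\end{proposition}
\begin{proof}
Let edge $e$ have tail $v$ and head $v'$. Because $x_v$ and $k_e$ determine $x_{v'}$, the linear map $x_{v'}$ vanishes on the common kernel of $x_v$ and $k_e$. Hence, $x_{v'}=L(x_v)+M(k_e)$ for some linear maps $L$ and $M$.
\end{proof}

\section{The Trace Scheme}\label{trace section}

In this section we generalize the shared pad from the introduction. The construction is that of~\cite{nt15}, except that walks with the same trace receive the same bit.

\begin{theorem}\label{trace theorem}
Each unary hypergraph has a linear scheme of margin at least one in which, for each $U\subseteq V$ and each $e\in E$,
$$H(x_U)=N(U)\qquad\mbox{and}\qquad H(k_e)=N(out(e)\mid in(e)).$$
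\end{theorem}
\begin{proof}
Take an independent uniform bit $r_S$ for each trace $S$. Let $x_v$ consist of the bits $r_S$ with $S\in\Tr(v)$. Then $H(x_U)=N(U)$.

If edge $e$ has no tail, let $k_e=x_{out(e)}$. Suppose that $e$ has tail $v$. For each $S\in\Tr(out(e))$ we have $S\cup\{v\}\in\Tr(v)$, because $v$ can be put in front of the walk. Let $k_e$ consist of the bits
$$r_S+r_{S\cup\{v\}},\qquad\mbox{where }S\in\Tr(out(e))\mbox{ and }v\notin S.$$
Each bit $r_S$ of $x_{out(e)}$ either belongs to $x_v$, when $v\in S$, or is the sum of a bit of $x_v$ and a bit of $k_e$. Thus, we have defined a scheme. The bits of $k_e$ are independent, since each involves its own $r_S$ with $v\notin S$. This gives the value of $H(k_e)$.

To bound the margin, fix $t\in T\subseteq V$ and flip every bit $r_S$ with $S\subseteq T$. This preserves the distribution and changes the bit $r_{\{t\}}$ of $x_t$. It suffices to show that it does not change $Z_T$, because then $r_{\{t\}}$ is uniform given $Z_T$.

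A folder $x_v$ with $v\notin T$ does not change, since each $S\in\Tr(v)$ contains $v$. Consider an edge $e$ that does not enter $T$. There are two cases.

\noindent{\em Case I:} edge $e$ has a tail $v\in T$. Then $S\subseteq T$ if and only if $S\cup\{v\}\subseteq T$. In each bit of $k_e$, both terms flip or neither does.

\noindent{\em Case II:} edge $e$ has no head in $T$. Then each set that indexes a term of $k_e$ contains a vertex outside $T$, so no term flips.
\end{proof}

\section{Optimality Theorem for Additive Schemes}\label{additive section}

Here we show that an additive scheme must contain a separate pad for each trace. The pad is extracted from the first folder of a walk by decrypting along the walk without any keys.

\begin{lemma}\label{pad lemma}
Consider an additive scheme of margin $\gamma$. For each $S\in\Tr(U)$ there is a function $y_S$ of $x_U$ such that
\begin{enumerate}
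\item $H(y_S\mid Z_S)\ge\gamma$,
\item $y_S$ is a function of $Z_T$ whenever $S\nsubseteq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a walk $v_0\to\dots\to v_r$ with $v_0\in U$ and trace $S$. Let $e_j$ be an edge that gives the arc $v_{j-1}\to v_j$, and let $L_j$ be the corresponding homomorphism from Definition~\ref{additive def}. Put $y_0=x_{v_0}$, $y_j=L_j(y_{j-1})$, and $y_S=y_r$. Note that
$$x_{v_j}-y_j=\big(x_{v_j}-L_j(x_{v_{j-1}})\big)+L_j(x_{v_{j-1}}-y_{j-1}).$$
By induction on $j$, it follows that
\begin{equation}\label{difference}
x_{v_j}-y_j\mbox{ is a function of }k_{e_1},\dots,k_{e_j}.
\end{equation}

The edges $e_1,\dots,e_r$ have their tails in $S$. By~(\ref{difference}) and Lemma~\ref{walk lemma}, folder $x_{v_r}$ is a function of $y_S$ and $Z_S$. Hence, $H(y_S\mid Z_S)\ge H(x_{v_r}\mid Z_S)\ge\gamma$.

Suppose that $S\nsubseteq T$, and let $j$ be the least index with $v_j\notin T$. Then $Z_T$ contains $x_{v_j}$ and the keys $k_{e_1},\dots,k_{e_j}$. By~(\ref{difference}), it determines $y_j$, and therefore $y_S$.
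\end{proof}

\begin{theorem}\label{additive theorem}
In each additive scheme of margin $\gamma$ for a unary hypergraph,
\begin{equation}\label{main bound}
H(x_U\mid x_O)\ge\gamma\, N(U\mid O)\qquad\mbox{for all }U,O\subseteq V.
\end{equation}
In particular, $H(x_U)\ge\gamma N(U)$ and $H(k_e)\ge\gamma N(out(e)\mid in(e))$ for each edge $e$.
\end{theorem}
\begin{proof}
List the members of $\Tr(U)$ that are disjoint from $O$ as $S_1,\dots,S_q$, in non-increasing order of size. Then $S_i\nsubseteq S_j$ for $i<j$. By Lemma~\ref{pad lemma}, the variables $y_{S_1},\dots,y_{S_{j-1}}$ are functions of $Z_{S_j}$, and so is $x_O$. Therefore,
$$H(x_U\mid x_O)\ge\sum_{j=1}^q H(y_{S_j}\mid x_O,y_{S_1},\dots,y_{S_{j-1}})\ge\sum_{j=1}^qH(y_{S_j}\mid Z_{S_j})\ge\gamma q.$$
The bound on keys follows because $H(k_e)\ge H(x_{out(e)}\mid x_{in(e)})$ in any scheme.
\end{proof}

\section{Optimality Theorem for Chain Hypergraphs}\label{chain section}

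Without additivity there is no way to decrypt without a key, and the pads $y_S$ are not available. Instead, we apply the chain rule along a search of the hypergraph. At each vertex the search branches: it conditions either on the folder or on the keys that lead out of it.

\subsection{Sweeps}

Throughout this subsection we fix a unary hypergraph, a linear order on $V$, and a set $U\subseteq V$.

\begin{definition}
Let $\omega=\langle w_1,\dots,w_j\rangle$ be a sequence of distinct vertices and let $J=\{w_1,\dots,w_j\}$. The frontier $\Fr(\omega)$ is defined as follows:
\begin{enumerate}
\item if $j=0$, then $\Fr(\omega)=U$,
\item if $j>0$, then $\Fr(\omega)$ is the set of vertices outside $J$ that can be reached from $w_j$ by a walk whose other vertices all lie in $J$.
\end{enumerate}
\end{definition}

\begin{definition}
A sweep is a non-empty sequence $\langle w_1,\dots,w_r\rangle$ of distinct vertices such that, for each $0\le j<r$, vertex $w_{j+1}$ is the least element of
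$$\{w_{j+1},\dots,w_r\}\cap\Fr(\langle w_1,\dots,w_j\rangle).$$
\end{definition}

\begin{lemma}\label{sweep lemma}
In any scheme of margin $\gamma$ and for any $O\subseteq V$, the entropy $H(x_U\mid x_O)$ is at least $\gamma$ times the number of sweeps that avoid $O$.
\end{lemma}
\begin{proof}
Let $\omega$ be a sequence of distinct vertices, let $J$ be the set of its elements, and let $O$ be disjoint from $J$. Write $n(\omega,O)$ for the number of sweeps that avoid $O$ and have $\omega$ as a proper prefix. We prove that
\begin{equation}\label{sweep claim}
H(x_{\Fr(\omega)}\mid k^J,x_O)\ge\gamma\, n(\omega,O)
\end{equation}
by induction on the size of $V\setminus(J\cup O)$. The lemma is the case of empty $\omega$.

If $\Fr(\omega)\subseteq O$, then $n(\omega,O)=0$ and there is nothing to prove. This includes the base case. Otherwise, let $w$ be the least element of $\Fr(\omega)\setminus O$. Let $\omega'$ be $\omega$ followed by $w$, let $J'=J\cup\{w\}$, and let $O'=O\cup\{w\}$. If a sweep counted by $n(\omega,O)$ contains $w$, then $w$ comes immediately after $\omega$, by the definition of a sweep. Hence,
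\begin{equation}\label{count}
n(\omega,O)\le n(\omega,O')+1+n(\omega',O).
\end{equation}
By the chain rule and the induction hypothesis,
\begin{align}
H(x_{\Fr(\omega)}\mid k^J,x_O)&=H(x_{\Fr(\omega)}\mid k^J,x_{O'})+H(x_w\mid k^J,x_O)\nonumber\\
&\ge\gamma\, n(\omega,O')+H(x_w\mid k^{J'},x_O).\label{first step}
\end{align}
By Lemma~\ref{walk lemma}, the tuple $x_{\Fr(\omega')}$ is a function of $x_w$ and $k^{J'}$. Thus,
$$H(x_w\mid k^{J'},x_O)=H(x_w\mid k^{J'},x_O,x_{\Fr(\omega')})+H(x_{\Fr(\omega')}\mid k^{J'},x_O).$$
The sets $O$ and $\Fr(\omega')$ are disjoint from $J'$, so the condition in the first term on the right is a part of $Z_{J'}$. That term is therefore at least $\gamma$. The second term is at least $\gamma\, n(\omega',O)$ by the induction hypothesis. Together with~(\ref{count}) and~(\ref{first step}), this proves~(\ref{sweep claim}).
\end{proof}

Call a non-empty set of vertices {\em strongly connected} if each of its vertices can be reached from each other one by a walk inside the set.

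\begin{lemma}\label{layer lemma}
Let $S=C_1\cup\dots\cup C_q$, where each $C_i$ is strongly connected and $C_1\cap U\neq\varnothing$. Suppose that, for each $i<q$, all elements of $C_i$ precede all elements of $C_{i+1}$ and there is an arc from $C_i$ to $C_{i+1}$. Then $S$ is the set of elements of a sweep.
\end{lemma}
\begin{proof}
Starting with the empty sequence $\omega$, repeatedly append the least element of $S\cap\Fr(\omega)$. It suffices to show that this lists all of $S$. We maintain the following invariant: for some $i$, sequence $\omega$ lists $C_1,\dots,C_{i-1}$ and then a non-empty part of $C_i$. This holds after the first step, because $C_1$ meets $U$.

Let $w\in C_i$ be the last element of $\omega$. If some vertex of $C_i$ is unlisted, take a walk to it from $w$ inside $C_i$. The first unlisted vertex of this walk belongs to $\Fr(\omega)$. Hence, the next element exists and lies in $C_i$. If all of $C_i$ is listed and $i<q$, then a walk inside $C_i$ followed by an arc shows that $\Fr(\omega)$ meets $C_{i+1}$. Hence, the next element exists and lies in $C_{i+1}$.
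\end{proof}

\subsection{Chain Hypergraphs}

The following name comes from the theory of graphical models~\cite{lw89}.

\begin{definition}
A chain hypergraph is a unary hypergraph with the following property: if there is an arc $v\to v'$ and a walk from $v'$ to $v$, then there is an arc $v'\to v$.
\end{definition}

\begin{theorem}\label{chain theorem}
Inequality~(\ref{main bound}) holds in every scheme of margin $\gamma$ for a chain hypergraph $G$. Consequently, $H(k_e)\ge\gamma N(out(e)\mid in(e))$ for each edge $e$, and $\sigma_G(u)=N(u)$ for each vertex $u$.
\end{theorem}
\begin{proof}
Order $V$ so that the strongly connected components are intervals and the arcs between different components go upward. A walk from $U$ passes through some components in increasing order and never returns to one that it has left. Let $C_1,\dots,C_q$ be the sets of vertices that it visits in these components. Each arc within a component has an opposite arc, so each $C_i$ is strongly connected. By Lemma~\ref{layer lemma}, every member of $\Tr(U)$ is the set of elements of a sweep. Now~(\ref{main bound}) follows from Lemma~\ref{sweep lemma}. The bound on keys follows as in Theorem~\ref{additive theorem}, and $\sigma_G(u)\le N(u)$ by Theorem~\ref{trace theorem}.
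\end{proof}

In an acyclic graph, a walk is determined by its trace. The scheme of Theorem~\ref{trace theorem} is then the model of~\cite[Section~7]{nt15} with the uniform distribution on its legitimate vectors.

\begin{corollary}
On an acyclic graph, no scheme of margin at least one has a folder or a key of smaller entropy than the model of Naumov and Tao.
\end{corollary}

\begin{corollary}
The maximum of $\sigma_G(u)$ over all hypergraphs with $n$ vertices, unary or not, is $2^{n-1}$.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{trivial bound}. For the lower bound, take the acyclic graph on $\{1,\dots,n\}$ with an edge $i\to j$ for all $i<j$. Every set that contains vertex $1$ belongs to $\Tr(1)$.
\end{proof}

Lemmas~\ref{sweep lemma} and~\ref{layer lemma}, with $q=1$, also give a bound that needs no assumption on the cycles.

\begin{corollary}\label{general corollary}
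In each unary hypergraph, $\sigma_G(u)$ is at least the number of strongly connected sets that contain $u$.
\end{corollary}

\section{Separation Theorem for Non-Additive Schemes}\label{separation section}

In this section we show that Theorem~\ref{chain theorem} does not extend to all graphs. Let
$$\lambda=\frac{16}{3}+\log_2 3=6.918\ldots$$
We describe an operation on graphs that multiplies the number of traces by $7$ but multiplies $\sigma$ by at most $\lambda$, in both cases up to an additive constant.

\subsection{The Block}

\begin{definition}
The block $K$ is the graph with vertex set $V_K=\{u,v,a_1,a_2,b_1,b_2\}$ and the eight edges
$$u\to a_i,\qquad a_i\to v,\qquad v\to b_i,\qquad b_i\to a_i\qquad(i=1,2).$$
Let $G$ be a graph that shares only vertex $v$ with $K$ and has no edge with head $v$. Then $G^+$ is the union of $G$ and $K$.
\end{definition}
Thus, $K$ consists of two directed triangles through $v$ and a source $u$. In the rest of this section, $\{i,j\}=\{1,2\}$.

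\begin{lemma}\label{count lemma}
If $N(v)=q$ in $G$, then $N(u)=7q+7$ in $G^+$.
\end{lemma}
\begin{proof}
A walk from $u$ to $v$ in $K$ is $u\to a_i\to v$ followed by some turns around the triangles. Such walks have seven traces:
$$\{u,a_i,v\},\qquad\{u,a_i,b_i,v\},\qquad V_K\setminus\{b_i\},\qquad V_K.$$
The other walks from $u$ in $K$ contribute seven more:
$$\{u\},\qquad\{u,a_i\},\qquad\{u,a_i,v,b_j\},\qquad\{u,a_i,b_i,v,b_j\}.$$
A walk that leaves $K$ does so at $v$ and never returns. Its trace is the union of one of the first seven sets and a trace from $v$ in $G$ other than $\{v\}$. The total is $14+7(q-1)$.
\end{proof}

The next lemma reduces the number of views that we need to examine.

\begin{lemma}\label{shrink lemma}
Consider a scheme for a graph, and let $t\in T$. Let $T'$ be the set of vertices from which $t$ can be reached by a walk inside $T$. Then $H(x_t\mid Z_T)\ge H(x_t\mid Z_{T'})$.
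\end{lemma}
\begin{proof}
If an edge enters $T'$, then its tail is not in $T$, for otherwise the tail would be in $T'$. So the edge enters $T$. Since also $T'\subseteq T$, the view $Z_T$ is a part of $Z_{T'}$.
\end{proof}

The following scheme is the source of the saving. The four conditional entropies in its statement add up to $2$, while folder $u$ holds less than two bits.

\begin{lemma}\label{gadget lemma}
There is a scheme for $K$ in which $H(x_u)=\frac13+\log_23$ and, for $i=1,2$,
$$H(x_v\mid Z_{\{u,a_i,b_i,v\}})\ge\frac23,\qquad H(x_v\mid Z_{V_K\setminus\{b_i\}})\ge\frac13.$$
\end{lemma}
\begin{proof}
Let $\tau$ be uniform on $\{0,1,2\}$, let $\alpha_1,\beta_1,\beta_2$ be uniform bits, and let these four variables be independent. Put $\alpha_2=\alpha_1+1$ if $\tau=0$ and $\alpha_2=\alpha_1$ otherwise. The folders are
$$x_u=(\alpha_1,\alpha_2),\qquad x_{a_i}=\alpha_i,\qquad x_v=(\beta_1,\beta_2),\qquad x_{b_i}=\beta_i.$$
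The keys $k_{ua_i}$ and $k_{vb_i}$ are constant, $k_{b_ia_i}=\alpha_i+\beta_i$, and
$$
k_{a_iv}=\begin{cases}
(0,\;\alpha_i+\beta_i,\;\beta_j), & \mbox{if }\tau\neq i,\\
(1,\;\beta_i,\;\alpha_i+\beta_j), & \mbox{if }\tau=i.
\end{cases}
$$
In both cases $\alpha_i$ and $k_{a_iv}$ determine $x_v$, so this is a scheme. The bit $\alpha_1+\alpha_2$ is independent of $\alpha_1$ and equals $1$ with probability $1/3$. Hence, $H(x_u)=1+(\log_23-\frac23)$. The distribution is symmetric in the indices $1$ and $2$, so it suffices to consider $i=1$.

\begin{claim}
$H(x_v\mid Z_T)\ge 2/3$ for $T=\{u,a_1,b_1,v\}$.
\end{claim}
The edge $a_2\to v$ enters $T$, so the view consists of $\alpha_2$, $\beta_2$, $k_{a_1v}$, $k_{b_1a_1}$, $k_{b_2a_2}$, and constants. The event $\tau\neq1$ has probability $2/3$ and is determined by $k_{a_1v}$. On this event, the view is a function of $\alpha_2$, $\beta_2$, and $\alpha_1+\beta_1$. Given this event, $\tau$ is equally likely to be $0$ or $2$, so $\alpha_1,\alpha_2,\beta_1,\beta_2$ are independent uniform bits. Thus, on this event $\beta_1$ is uniform given the view.

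\begin{claim}
$H(x_v\mid Z_T)\ge 1/3$ for $T=V_K\setminus\{b_1\}$.
\end{claim}
The edge $b_1\to a_1$ enters $T$, so the view consists of $\beta_1$, $k_{a_1v}$, $k_{a_2v}$, $k_{b_2a_2}$, and constants. The event $\tau=1$ has probability $1/3$ and is determined by $k_{a_1v}$. On this event $\alpha_2=\alpha_1$, and so
$$k_{a_1v}=(1,\beta_1,\alpha_1+\beta_2),\qquad k_{a_2v}=(0,\alpha_1+\beta_2,\beta_1),\qquad k_{b_2a_2}=\alpha_1+\beta_2.$$
Thus, on this event $\beta_2$ is uniform given the view.

The two claims prove the lemma.
\end{proof}

\begin{lemma}\label{P lemma}
There is a scheme $P$ for $K$ in which $H(x_u)=\lambda$ and $H(x_v\mid Z_T)\ge1$ for each set $T$ that contains $v$.
\end{lemma}
\begin{proof}
By Lemma~\ref{shrink lemma}, it suffices to consider sets $T$ inside which every vertex can reach $v$. We take a product of schemes that protect these sets. For each such set with $u\notin T$, use a document of size one, which adds nothing to $x_u$.

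If $u\in T$, then $T$ contains $a_1$ or $a_2$, and it contains $b_i$ only if it contains $a_i$. There are eight such sets, which fall into three groups.

\noindent{\em Case I:} the three sets $\{u,a_i,v\}$ and $\{u,a_1,a_2,v\}$. Take independent uniform bits $\alpha_1,\alpha_2,\mu$ and let
$$x_u=(\alpha_1,\alpha_2),\qquad x_{a_i}=k_{b_ia_i}=\alpha_i,\qquad x_v=\mu,\qquad k_{a_iv}=\alpha_i+\mu,$$
with everything else constant. For each of the three sets $T$, flip $\mu$ and the bits $\alpha_i$ with $a_i\in T$. The only keys that change are $k_{b_ia_i}$ with $a_i\in T$ and $k_{a_iv}$ with $a_i\notin T$. Their edges enter $T$, and no folder outside $T$ changes. Hence, $\mu$ is uniform given $Z_T$. This scheme adds $2$ to $H(x_u)$.

\noindent{\em Case II:} the four sets $\{u,a_i,b_i,v\}$ and $V_K\setminus\{b_i\}$. Use the scheme of Lemma~\ref{gadget lemma}, a document of size $1/3$ for each set $\{u,a_i,b_i,v\}$, and a document of size $2/3$ for each set $V_K\setminus\{b_i\}$. These add $\frac13+\log_23+2$.

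\noindent{\em Case III:} the set $V_K$. Use a document of size one, which adds $1$.

The three contributions add up to $\lambda$.
\end{proof}

\begin{lemma}\label{Q lemma}
There is a scheme $Q$ for $K$ in which $H(x_u)=7$ and $H(x_t\mid Z_T)\ge1$ whenever $t\in T$ and there is no walk from $t$ to $v$ inside $T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{shrink lemma}, we may assume that every vertex of $T$ can reach $t$ inside $T$. As before, documents protect the sets with $u\notin T$ and add nothing to $x_u$. Suppose that $u\in T$. Note that $t\neq v$.

\noindent{\em Case I:} $t=u$. Then $T=\{u\}$. Use a document of size one.

\noindent{\em Case II:} $t=b_i$. Then $v\in T$, because $u$ reaches $t$. Hence $a_i\notin T$, because $t$ does not reach $v$. So $T$ is $\{u,a_j,v,b_i\}$ or $\{u,a_j,b_j,v,b_i\}$. Use a document of size one for each of these four sets.

\noindent{\em Case III:} $t=a_i$. Then $v\notin T$, so $T$ is $\{u,a_i\}$ or $\{u,a_i,b_i\}$. For each $i$, use one scheme for both sets. Take independent uniform bits $\alpha,\beta$ and let
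$$x_u=x_{a_i}=\alpha,\qquad x_{b_i}=k_{vb_i}=\beta,\qquad k_{b_ia_i}=\alpha+\beta,$$
with everything else constant. The view of the first set amounts to $\beta$, and that of the second set to $\alpha+\beta$. In both cases $\alpha$ is uniform given the view.

In the product of all these schemes, $H(x_u)=1+4+2$.
\end{proof}

\subsection{Amplification}

We use copies of $P$ to produce a one-time pad for the whole of folder $v$ in a scheme for $G$. The next lemma is a standard form of privacy amplification~\cite{bbcm95}. We include its short proof. A superscript $\ell$ denotes $\ell$ independent copies of the joint distribution.

\begin{lemma}\label{hash lemma}
Let $X,Y_1,\dots,Y_q$ be random variables with $H(X\mid Y_h)\ge1$ for each $h$. For each $\ell$ there is a function $s$ with values in $\{0,1\}^\ell$ such that $H(s(X^\ell)\mid Y_h^\ell)\ge\ell-O(\sqrt\ell)$ for each $h$.
\end{lemma}
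\begin{proof}
Choose the values of $s$ independently and uniformly. Fix $h$, and let $p(x\mid y)$ be the conditional distribution of $X^\ell$ given $Y_h^\ell$. For fixed $x$ and $y$, the average over $s$ of $\Pr[s(X^\ell)=s(x)\mid Y_h^\ell=y]$ is at most $p(x\mid y)+2^{-\ell}$. Let $\xi=-\log_2p(X^\ell\mid Y_h^\ell)$. By Jensen's inequality, the average over $s$ of $H(s(X^\ell)\mid Y_h^\ell)$ is at least
$$\mathbb{E}\big[-\log_2(2^{-\xi}+2^{-\ell})\big]\ge\mathbb{E}[\min(\xi,\ell)]-1\ge\ell-\mathbb{E}|\xi-\mathbb{E}\xi|-1.$$
The last step uses $\mathbb{E}\xi\ge\ell$. Since $\xi$ is a sum of $\ell$ independent copies of a bounded variable, $\mathbb{E}|\xi-\mathbb{E}\xi|=O(\sqrt\ell)$. So the $q$ non-negative numbers $\ell-H(s(X^\ell)\mid Y_h^\ell)$ have a sum whose average is $O(\sqrt\ell)$. Choose $s$ for which this sum is at most its average.
\end{proof}

\begin{lemma}\label{amplification lemma}
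$\sigma_{G^+}(u)\le\lambda\,\sigma_G(v)+7$.
\end{lemma}
\begin{proof}
Take a scheme for $G$ with margin $\gamma>0$, and fix a real $R>H(x_v)$. Let $n$ be large and let $\ell=\lceil nR\rceil$. We mark with a bar the variables of the product of $n$ copies of this scheme. We mark with a tilde the variables of an independent product of $\ell$ copies of $P$.

By the asymptotic equipartition property~\cite[Chapter~3]{ct06}, there is a set of at most $2^\ell$ values of $\bar x_v$ whose probability tends to one as $n$ grows. If $\bar x_v$ is in this set, let $c\in\{0,1\}^\ell$ be its index and let $d$ be a blank symbol. Otherwise, let $c=0$ and $d=\bar x_v$. Then $(c,d)$ determines $\bar x_v$, and $H(d)=o(n)$.

By Lemmas~\ref{P lemma} and~\ref{hash lemma}, there is a function $s=s(\tilde x_v)\in\{0,1\}^\ell$ such that
\begin{equation}\label{pad}
H(s\mid\tilde Z_{T'})\ge\ell-o(n)\qquad\mbox{whenever }v\in T'\subseteq V_K.
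\end{equation}
Let $y=(c+s,\,d)$. Define a scheme for $G^+$ by
$$x_v=(\bar x_v,\tilde x_v),\qquad k_{a_iv}=(\tilde k_{a_iv},\,y),$$
with all other folders and keys taken unchanged from the two products. This is indeed a scheme. The only edges with head $v$ are $a_i\to v$, and from $x_{a_i}$ and $k_{a_iv}$ one computes in turn $\tilde x_v$, $s$, $(c,d)$, and $\bar x_v$.

\begin{claim}\label{old claim}
$H(x_t\mid Z_T)\ge n\gamma-o(n)$ whenever $t\in T$ is a vertex of $G$.
\end{claim}
Let $\bar Z$ and $\tilde Z$ be the views in the two products for the parts of $T$ that lie in $G$ and in $K$, respectively. Then $Z_T$ is a function of $(\bar Z,\tilde Z,y)$, and $H(\bar x_t\mid\bar Z)\ge n\gamma$. Let $W$ be the tuple of all barred variables. It is independent of the variables with a tilde.

If $v\notin T$, then $y$ is a function of $(\bar Z,\tilde Z)$. Hence,
$$H(x_t\mid Z_T)\ge H(\bar x_t\mid\bar Z,\tilde Z)=H(\bar x_t\mid\bar Z)\ge n\gamma.$$
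If $v\in T$, then, by~(\ref{pad}) and because $c$ is a function of $W$,
\begin{align*}
I(W;\tilde Z,y)&\le H(d)+I(W;c+s\mid\tilde Z)\\
&=H(d)+H(c+s\mid\tilde Z)-H(s\mid\tilde Z,W)\\
&\le H(d)+\ell-H(s\mid\tilde Z)=o(n).
\end{align*}
Both $\bar x_t$ and $\bar Z$ are parts of $W$. Therefore,
$$H(x_t\mid Z_T)\ge H(\bar x_t\mid\bar Z,\tilde Z,y)\ge H(\bar x_t\mid\bar Z)-I(W;\tilde Z,y)\ge n\gamma-o(n).$$
This proves the claim.

Now let $t\in T$ be one of the five new vertices. If there is a walk from $t$ to $v$ inside $T$, then $x_v$ is a function of $x_t$ and $Z_T$ by Lemma~\ref{walk lemma}. In this case $H(x_t\mid Z_T)\ge H(x_v\mid Z_T)\ge n\gamma-o(n)$ by Claim~\ref{old claim}.

The remaining pairs $t,T$ are protected by $Q$. Extend $Q$ to $G^+$ by constant folders and keys. This gives a scheme, because no edge of $G$ has head $v$. Take the product of the scheme constructed above with $\lceil n\gamma\rceil$ copies of this extension. The result has margin at least $n\gamma-o(n)$, and its folder $u$ has entropy $\lambda\ell+7\lceil n\gamma\rceil$. Letting $n$ grow, we get $\sigma_{G^+}(u)\le\lambda R/\gamma+7$. Finally, let $R$ tend to $H(x_v)$ and take the infimum over schemes for $G$.
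\end{proof}

Let $G_0$ consist of a single vertex $u_0$. Let $G_{m+1}=G_m^+$, where $u_m$ plays the role of $v$ and the new source is $u_{m+1}$. Graph $G_m$ has $5m+1$ vertices and $8m$ edges.

\begin{theorem}\label{separation theorem}
For each $m\ge1$, the minimum of $H(x_{u_m})/\gamma$ over additive schemes for $G_m$ of margin $\gamma>0$ is
$$\frac{13\cdot7^m-7}{6}\ge2\cdot7^m,$$
while $\sigma_{G_m}(u_m)<3\lambda^m$. For the six-vertex graph $G_1$, the additive minimum is $14$ and $\sigma_{G_1}(u_1)\le\lambda+7<13.92$.
\end{theorem}
\begin{proof}
By Theorems~\ref{trace theorem} and~\ref{additive theorem}, the additive minimum is $N(u_m)$. Its value follows from $N(u_0)=1$ and Lemma~\ref{count lemma}. Since $\sigma_{G_0}(u_0)=1$, Lemma~\ref{amplification lemma} gives
$$\sigma_{G_m}(u_m)\le\lambda^m+7\cdot\frac{\lambda^m-1}{\lambda-1}<3\lambda^m.$$
For $m=1$, the middle expression is $\lambda+7$.
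\end{proof}

\section{Conclusion}\label{conclusion section}

We have determined the exact size of folders and keys in price-independent models of budget-constrained dependency in two settings: additive schemes for all unary hypergraphs, and arbitrary schemes for chain hypergraphs. In both settings the answer is a count of traces. Outside them, non-additive decryption can do better by a factor exponential in the number of vertices.

Three questions remain open. First, we do not know $\sigma_G(u)$ for a general graph. It lies between the bound of Corollary~\ref{general corollary} and $N(u)$, and we do not know whether it is always at least a fixed positive power of $N(u)$. Second, for edges with several tails we have determined only the worst case, $2^{n-1}$. Third, our lower bounds use the requirement that one model serve every price list. They do not apply to a model designed for a single price list or a single formula.

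\end{document}
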